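\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, amsthm, algorithm, algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Ex}{\mathbb{E}}

\title{Asymptotic bounds for the 2048 game on large square fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the game 2048 the player merges equal tiles while new ones appear at random. We prove that there is a constant $c>0$ such that, on every sufficiently large $n\times n$ field, the player can obtain a tile of value at least $2^{cn^2}$ with probability at least $1-e^{-cn^2}$. The exponent of the tile is optimal up to a constant factor. The result persists, with a smaller $c$, when an opponent may bias the distribution of each new tile by a bounded factor.
\end{abstract}

\section{Introduction}

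Gabriele Cirulli's game 2048 is played on a square field holding tiles whose values are powers of two. The player swipes in one of four directions, and all tiles slide as far as they can. Consecutive equal tiles merge in pairs, each tile at most once per swipe. A swipe is legal if it changes the position. After it the computer puts a new tile into a uniformly random empty cell: a 2 with probability $0.9$ and a 4 otherwise. The game ends when no swipe is legal. Variants of the game are computationally hard \cite{langerman,mehta}, and reinforcement learning produces very strong players \cite{jaskowski,guei}.

Proved lower bounds on the player's chances have come from exhaustive computation. Slizkov \cite{slizkov} showed that on the $4\times4$ field the tile 2048 can be reached with probability at least $0.99969$, and the tile 256 with certainty. Kaneko and Yamashita \cite{kaneko} later solved the $4\times3$ game. On the $n\times n$ field no tile exceeds $2^{n^2+1}$. Das and Paul \cite{das} describe play towards this value when the new tiles fall favourably. Eppstein \cite{eppstein} determined the largest tile in an abstract game with no geometry and no randomness, and asked for which real games the abstract bound is nearly tight. Akitaya et al.\ \cite{akitaya} studied how to make two tiles adjacent when there are no merges and no new tiles. We know of no earlier result showing that a tile superpolynomial in $n$ can be reached with probability bounded away from zero.

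We show that on large fields the goal can be raised from 2048 to a tile exponential in the number of cells, while the probability of losing becomes exponentially small in the number of cells. The computer may even be partly hostile. Call it \emph{$B$-bounded} if at every turn, given the whole history and with $h$ cells empty,
\begin{itemize}
\item each empty cell is chosen with probability at most $B/h$, and
\item each pair of an empty cell and a value in $\{2,4\}$ is chosen with probability at least $1/(Bh)$.
\end{itemize}
The computer of the original game is 10-bounded. The game starts with one or two tiles of value 2 or 4, placed anywhere.

\begin{theorem}\label{thm:main}
For every integer $B\ge10$ there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ the player has a strategy on the $n\times n$ field which, against every $B$-bounded computer, obtains the tile $2^{\lceil cn^2\rceil}$ with probability at least $1-e^{-cn^2}$.
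\end{theorem}

\begin{corollary}\label{cor}
Under the original rules on the $n\times n$ field, as $n\to\infty$, the largest tile that can be reached with probability at least $0.99969$ is $2^{\Theta(n^2)}$. The same holds for any other fixed probability in $(0,1)$. The optimal expected score (the total value of the tiles created by merges) is also $2^{\Theta(n^2)}$.
\end{corollary}

These results are asymptotic. Our $c$ is tiny and our $n_0$ is huge, so the two numerical bounds of \cite{slizkov} for the $4\times4$ field are not changed. We also make no claim about winning with probability exactly 1.

The strategy does not keep the tiles sorted. It uses the new tiles to shift whole rows and columns, which brings nearby equal tiles together. Small tiles are merged many at a time. Large tiles are merged one pair at a time by a manoeuvre that rarely works, and this suffices because they are produced far more rarely still. No machine computation is used.

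\section{Preparing the field}

A \emph{move} is a swipe together with the new tile that follows it. The tile $2^\ell$ has \emph{level} $\ell$, and so does a merge of two such tiles. The cell $(i,k)$ lies in row $i$ from the top and column $k$ from the left. A \emph{line} is a row or a column, and its \emph{front} is its left or top end. A line is \emph{stable} if no two consecutive tiles in it are equal, gaps being ignored. A swipe along a line makes $\lfloor s/2\rfloor$ merges in each maximal run of $s$ equal tiles. In particular, it preserves the sequence of tiles in a stable line.

Fix $B$ and put
\[
\gamma=10^{-14}B^{-4},\qquad w=\lfloor\gamma n\rfloor,\qquad \delta_j=j^{-1/20}+(j/n^2)^{1/4}.
\]
Let $\J$ be the set of those numbers $J,2J,4J,\dots$ that are at most $\kappa n^2$. Here $0<\kappa\le(\gamma/6)^8$ is a small constant and $J$ is a large power of two, chosen so that
\begin{equation}\label{eq:sum}
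J^{-1/20}+\sum_{j\in\J}\bigl(\delta_j+5\cdot2^{-j/2}\bigr)\le\frac1{16}.
\end{equation}
This is possible because the left side is $O(J^{-1/20}+\kappa^{1/4})$ uniformly in $n$. Throughout, $J$ is sufficiently large in terms of $B$, and $n$ is sufficiently large in terms of all the constants. Logarithms without a base are natural.

All our procedures will start with at most $3n^2/8$ tiles and last at most $n^2/8$ moves, so at least half of the field is always empty. Hence, conditionally on the past,
\begin{equation}\label{eq:prob}
\begin{aligned}
\Pr(\text{the new tile falls in a given line})&\le 2B/n,\\
\Pr(\text{it has a given value and falls in a given empty cell})&\ge 1/(Bn^2).
\end{aligned}
\end{equation}

We use three standard bounds for $N$ successive trials. If each has conditional success probability at least $p$, then at most $pN/2$ succeed with probability at most $e^{-pN/8}$. If each has conditional success probability at most $p$, then at least $s$ succeed with probability at most $\binom Nsp^s$, and for $\mu\ge pN$ at least $2\mu$ succeed with probability at most $e^{-\mu/3}$. When fewer than $N$ trials take place, we pad the sequence with independent ones.

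\subsection{Shifting lines}

A \emph{horizontal phase} with parameters $d\ge0$ and $u\ge1$ consists of $d$ stages, each of which is $u$ repetitions of right-left. A \emph{vertical phase} uses down-up instead. A phase is abandoned if a swipe is illegal.

A \emph{task} consists of one or two lines parallel to the swipes and a list of $d$ entries, each naming one of these lines and a value 2 or 4. The task has \emph{room} $\sigma>0$ if each of its lines has an occupied front cell, is stable, and remains stable with at least $\sigma n$ empty cells as the listed tiles are attached to the fronts one by one. Any number of tiles can be attached without breaking stability, by always choosing a value different from the current first tile. We choose the values in this way unless they are specified.

The task is \emph{fulfilled} if, for each $s\le d$, its lines receive exactly one new tile in stage $s$, this tile agrees with the $s$-th entry, and it arrives just after a right (or down) swipe. The lines then end the phase pushed to the front, with their old sequences of tiles preceded by the listed ones.

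\begin{lemma}\label{lem:phase}
Suppose that $M\ge1$ tasks with room $\sigma$ use disjoint sets of lines, and that $u\le n/(100B)$. Put $p=\sigma u/(8Bn)$. With probability at least $1-\exp(-p^dM/2)$, at least $p^dM/2$ tasks are fulfilled. If $M=1$, the task is fulfilled with probability at least $p^d/2$.
\end{lemma}

The proof is in the Appendix.

\subsection{Settling and trimming}

We group moves into \emph{rounds} of at most $n/1000$ moves. A round is \emph{profitable} if it contains at least 100 times as many merges as moves.

Without merges and new tiles, two perpendicular swipes pack the tiles into a Young diagram (see \cite{akitaya} for that game). We need an approximate version of this fact. A \emph{settling round} consists of up, then left, then a swipe making at least 300 merges if there is one. Illegal swipes are skipped. To \emph{settle}, the player repeats such rounds until one of them contains fewer than 300 merges. This last round has at most two moves, and all the earlier ones are profitable.

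In the resulting \emph{settled} position no swipe makes 300 merges. Moreover, the set of occupied cells differs in at most 301 cells from a Young diagram $\lambda$ in the top left corner. Indeed, just after the last up swipe, made or skipped, the numbers $\lambda_i$ of tiles in the rows are nonincreasing. After that the rows are pushed left, with at most 299 merges and two new tiles.

Call a line \emph{regular} if it is stable and its occupied cells are exactly its cells in $\lambda$. At most 600 rows and 600 columns are irregular. A settled position is \emph{ready} if $\lambda$ has at most $n-w$ rows and at most $n-w$ columns. We need this property because a full line cannot be shifted by new tiles.

If a settled position is not ready, the player makes a \emph{trimming round}. We describe it for $\lambda_1>n-w$; the other case is its transpose. The columns of $\lambda$ with indices between $2n/3$ and $n-w$ are nonempty and have height at most $3n/4+1$. So we can choose at least $n/7$ disjoint pairs of adjacent regular columns among them. Each pair gets a task that makes its two top tiles equal. If the top tiles are a 2 and a 4, the task puts a 4 on the 2. Otherwise one of the values 2 and 4 differs from both top tiles, and the task puts it on both columns.

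These tasks have room $1/10$. Keep at least $n/14$ of them with the same $d\in\{1,2\}$, play a vertical phase with $u=\lfloor n/(10^4B)\rfloor$, and swipe left if this is legal. The round has at most $n/(1000B)$ moves. Call it \emph{effective} if at least $2w$ tasks are fulfilled. In Lemma~\ref{lem:phase} we have $p\ge10^{-6}B^{-2}$ and $p^2n/28\ge2w$, so the round is effective with probability at least $1-e^{-2w}$.

\begin{lemma}\label{lem:trim}
In a procedure of at most $n^2/8$ moves, with probability at least $1-e^{-\gamma n^2}$ the trimming rounds take at most $n^2/100$ moves in total, whatever is played between them.
\end{lemma}

\begin{proof}
Let $\Phi$ be the least total number of tiles in a set of $2w$ columns. If row $i$ has $m_i$ tiles, put $Q=\sum_i\max(m_i-n+2w,0)$. Always $\Phi\ge Q$, with equality just after a horizontal swipe. Horizontal swipes do not increase $Q$, and vertical swipes do not increase the number of tiles in any column. Thus no swipe increases $\Phi$.

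Consider an effective round of the kind described above. Before its last swipe the top row has at least $n-w-301$ tiles. That swipe makes at least $2w$ merges in the top row, which leaves at most $n-2w$ tiles there. So it lowers $Q$, and therefore $\Phi$, by at least $w-301\ge w/2$.

Initially $\Phi\le wn$, by averaging. A new tile raises $\Phi$ by at most one, and only if it falls in a minimizing set of columns fixed just before it arrives. By \eqref{eq:prob} this has probability at most $4Bw/n$. So, except with probability $e^{-Bwn/6}$, the total rise is at most $Bwn$, and then there are at most $4Bn$ effective rounds of this kind. The same holds for the transposed kind.

If these bounds hold and there are more than $9Bn$ trimming rounds, then at least $Bn$ of the first $9Bn$ are ineffective. This has probability at most $2^{9Bn}e^{-2Bwn}$. The exceptional probabilities add up to less than $e^{-\gamma n^2}$, and $9Bn$ trimming rounds take less than $n^2/100$ moves.
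\end{proof}

\subsection{Finding close pairs}

\begin{lemma}\label{lem:pairs}
Let $n^{-1/10}\le\delta\le1$, and let $a,b$ be integers with $1\le b\le a\le\delta n/16$ and $ab\ge32j/\delta$. In a settled position, let $S$ be a set of at least $\delta n^2$ tiles of levels below $2j$. After transposing the field if necessary, $S$ contains at least $\delta n^2/8$ disjoint pairs $(x,y)$ of equal tiles of the following form. The tiles lie in regular rows, $x$ at $(i,k)$ and $y$ at $(i+f,k+g)$, where
\[
0<|f|<a,\qquad 0\le g<b,\qquad (i,k+g+1)\in\lambda,\qquad (i+f,k+g)\in\lambda .
\]
\end{lemma}

\begin{proof}
Discard the at most $1200n$ tiles in irregular lines. Discard also the tiles at cells $(i,k)\in\lambda$ with $(i+a,k+a)\notin\lambda$. There are at most $a$ of these on each diagonal, so at most $2an$ in all. At least $3\delta n^2/4$ tiles of $S$ remain.

Cut the field into at most $4n^2/(ab)$ boxes with at most $a$ rows and $b$ columns. In each box, pair up equal remaining tiles until at most $2j$ are left over. In all at most $8jn^2/(ab)\le\delta n^2/4$ are left over, so we get at least $\delta n^2/4$ pairs. If at least half of the pairs have their tiles in different rows, take those, naming the tiles so that $g\ge0$. Otherwise take the pairs lying within a row and transpose, which gives $g=0$ and $0<|f|<b\le a$. The two conditions involving $\lambda$ follow from the discarding and from $g+1\le a$.
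\end{proof}

\section{Merging small tiles}

In this section $j\in\J$ and $j\le(\log n)^{3/2}$. Put $q_j=\exp(-j^{5/8})$, so that $n^{-1/2}\le q_j\le\gamma$.

We shift rows to bring many equal pairs into adjacent columns, and then shift columns to bring them into common rows. Unplanned merges may disturb the alignment. However, if there are enough of them to matter, the round is profitable anyway.

\begin{lemma}\label{lem:mix}
In a ready position with at least $j^{-1/20}n^2$ tiles of levels below $2j$, the player has a round, called a \emph{mixing round}, which has at least one move and is profitable with probability at least $1-e^{-q_jn}$.
\end{lemma}

\begin{proof}
Put
\[
\delta=j^{-1/20},\quad r=\lceil j^{3/5}\rceil,\quad \eta=\frac{\delta}{32r^2},\quad
u=\Bigl\lfloor\frac{\eta n}{10^4Br}\Bigr\rfloor,\quad L=2ru .
\]
We apply Lemma~\ref{lem:phase} twice, with this $u$, with $\sigma=\gamma/2$ and with $d\le r$. Each phase has at most $L$ moves, and the round will have at most $2L+1\le n/1000$ moves. Since $J$ and $n$ are large, we have $p,\eta\ge j^{-2}$ and $\eta\le\gamma$.

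\emph{Shifting rows.} Apply Lemma~\ref{lem:pairs} with $a=b=r$. There are at most $2r^2$ possible vectors $(f,g)$, so at least $2\eta n^2$ pairs share one of them. Keep only these pairs. At least $\eta n$ rows $i$ contain at least $\eta n$ of the tiles $x$ each. Choose at least $\eta n/3$ of these rows so that the sets $\{i,i+f\}$ are disjoint. Give each such set the task of attaching $g+1$ tiles to row $i$. The rows are regular and the position is ready, so the tasks have room $\sigma$.

Play the horizontal phase. Except with probability $\exp(-p^r\eta n/6)$, at least $p^r\eta n/6$ tasks are fulfilled; if not, end the round. In a fulfilled task each $x$ has moved to $(i,k+g+1)$ and its partner $y$ is again at $(i+f,k+g)$.

\emph{Unplanned merges.} If the phase contained at least $100L$ merges, end the round. Otherwise, if at least $100(L+1)$ columns are unstable, swipe up and end the round. In both cases the round is profitable.

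In the remaining case, call a column \emph{spoiled} if it is unstable or contains an empty cell of $\lambda$. The rows have been pushed left and have lost tiles only through merges, so at most $301+100L$ cells of $\lambda$ are empty. Hence at most $200L+401\le\eta n/4$ columns are spoiled. A column meets at most two pairs of a given fulfilled task, so at least $\eta n/2$ pairs of that task avoid the spoiled columns. In total at least $2\eta'n^2$ such pairs remain, where $\eta'=p^r\eta^2/24$.

\emph{Shifting columns.} At least $\eta'n$ pairs of adjacent unspoiled columns contain at least $\eta'n$ of the remaining pairs $(x,y)$ each. Choose at least $\eta'n/2$ disjoint ones. Give each the task of attaching $|f|$ tiles to the column of the tiles $x$ if $f>0$, and to the column of the tiles $y$ if $f<0$. These columns are stable, have occupied top cells, and keep at least $w-301-L-r\ge\sigma n$ empty cells.

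Play the vertical phase and then swipe left if this is legal. Except with probability $\exp(-p^r\eta'n/4)$, at least $p^r\eta'n/4$ tasks are fulfilled. There were no empty cells above $x$ or $y$, so in a fulfilled task every $x$ ends the phase next to its partner in the same row. The left swipe then makes at least $p^r(\eta')^2n^2/4$ merges. As $r\log j=o(\log n)$, this number is $n^{2-o(1)}$, and the round is profitable.

Finally, $p^r\eta'/4\ge j^{-4r-4}/96\ge2q_j$ for large $J$. So the two exceptional probabilities add up to at most $2e^{-2q_jn}\le e^{-q_jn}$.
\end{proof}

These rounds are combined in Algorithm~\ref{alg:small}.

\begin{algorithm}[ht]
\begin{algorithmic}
\Loop
  \State Settle
  \If{at most $j^{-1/20}n^2$ tiles have level below $2j$}
    \State Stop with success
  \ElsIf{the position is not ready}
    \State Play a trimming round
  \Else
    \State Play a mixing round
  \EndIf
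\EndLoop
\end{algorithmic}
\caption{The procedure $P_j$ for $j\le(\log n)^{3/2}$. Once $n^2/10$ moves have been made, it stops with failure instead of beginning another round.}
\label{alg:small}
\end{algorithm}

\begin{lemma}\label{lem:small}
From any position with at most $3n^2/8$ tiles, this procedure lasts at most $n^2/8$ moves and succeeds with probability at least $1-\exp(-q_jn^2/2)$.
\end{lemma}

\begin{proof}
The bound on the length holds because rounds have at most $n/1000$ moves. Each merge removes a tile, so there are at most $n^2/2$ merges, and the profitable rounds take at most $n^2/200$ moves. Except with probability $e^{-\gamma n^2}$, the trimming rounds take at most $n^2/100$ moves. There are at most $n^2$ mixing rounds. By Lemma~\ref{lem:mix}, except with probability $n^{2n}e^{-q_jn^2}$ fewer than $n$ of them are unprofitable, and these take at most $n^2/1000$ moves.

It remains to count the last round of each settling. Such a round has at most two moves. With at most one exception it is followed by a trimming or mixing round, which has at least one move. So, outside the exceptional events, the procedure makes at most
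\[
3\Bigl(\frac1{200}+\frac1{100}+\frac1{1000}\Bigr)n^2+2<\frac{n^2}{10}
\]
moves, and it cannot have stopped with failure. The exceptional probabilities add up to at most $\exp(-q_jn^2/2)$, because $n^{-1/2}\le q_j\le\gamma$.
\end{proof}

\section{Merging large tiles}

For $j\in\J$, call a position \emph{$j$-sparse} if at most $\delta_jn^2$ tiles have levels in $[j/2,2j)$. We now define $P_j$ for $j\in\J$ with $j>(\log n)^{3/2}$. Take
\[
a=\lceil j^{4/5}\rceil,\ \ b=\lceil j^{3/10}\rceil\quad\text{if }j\le n,
\qquad
a=b=\bigl\lceil(32j/\delta_j)^{1/2}\bigr\rceil\quad\text{if }j>n,
\]
and put $K=\lceil10b\log_2n\rceil$. Then
\begin{equation}\label{eq:ab}
ab\ge32j/\delta_j,\qquad a\le\gamma\delta_jn,\qquad a+K=O(j^{29/30}).
\end{equation}
For $j\le n$ this follows from $\delta_j\ge j^{-1/20}$ and $\log n<j^{2/3}$. For $j>n$ we have $a\le6(j/\delta_j)^{1/2}$, which gives both $a/(\delta_jn)\le6(j/n^2)^{1/8}\le\gamma$ and $a\le6j^{21/40}$; also $\log n<\log j$. By \eqref{eq:sum} and \eqref{eq:ab} we have $a\le\gamma n/16$ and, for large $n$, $K\le j/5$.

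The procedure first settles and trims alternately until the position is ready. As before, it stops instead of beginning a round after $n^2/10$ moves. The count in the proof of Lemma~\ref{lem:small}, without mixing rounds, shows that a ready position is reached with probability at least $1/2$. If that position is $j$-sparse, the procedure stops. Otherwise Lemma~\ref{lem:pairs} gives a pair $(x,y)$ of equal tiles of level at least $j/2$, with $x$ at $(i,k)$ and $y$ at $(i+f,k+g)$. The player then tries three steps. In the first two, the procedure stops as soon as a new tile does not fall as required.

\medskip\noindent\textbf{Step 1.}
Play right-left $g+1$ times. We require every new tile to fall in row $i$ and to leave it stable. The row never fills up, so the swipes are legal. By \eqref{eq:prob} the requirement is met with probability at least $(Bn^2)^{-2b}$.

Now $x$ and $y$ are in adjacent columns. Apart from row $i$ and the irregular rows, at most 601 rows in all, the position is as it was before the step and its occupied cells agree with $\lambda$. This has two consequences.
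\begin{itemize}
\item[(a)] If $x$ or $y$ is in row $i'$, it has between $i'-602$ and $i'-1$ tiles above it, and at most $n-w-i'+601$ tiles below it.
\item[(b)] Each column has at most 1800 pairs of consecutive equal tiles. Indeed, it had at most $2\cdot299$ in the settled position, and changing one cell creates at most two more.
\end{itemize}

\noindent\textbf{Step 2.}
Swipe up for as long as this changes one of these two columns. We require the new tiles to avoid both columns.

Consider one of the two columns. If two tiles are consecutive after a swipe and neither was created by it, then they are unequal. So every merge of the next swipe uses a tile created by the previous one. It follows that the number of merges per swipe does not increase, and that the merges of the $t$-th swipe have level at least $t$. In particular the step has at most $n$ moves, and its requirement is met with probability at least $(1-4B/n)^n\ge e^{-5B}$.

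If this step contained a merge of level at least $K$, the procedure stops.

\medskip\noindent\textbf{Step 3.}
At this point $x$ and $y$ have not merged, since their level is at least $K$. Both columns are stable and pushed up, and by (b) each has had at most $1800K$ merges. By (a), the rows of $x$ and $y$ now differ by some $d\le a+601+1800K$; of course also $d\le n$.

Take the task on these two columns that attaches $d$ tiles to the column containing the higher of $x$ and $y$. By (a), each column then has at most $n-w+a+601$ tiles, so the task has room $\gamma/2$. Play a vertical phase with $u=\lfloor n/(100B)\rfloor$, swipe left if this is legal, and stop. If the task is fulfilled, $x$ and $y$ are adjacent in a row, and the left swipe makes a merge of level at least $j/2$. Here the number $p$ of Lemma~\ref{lem:phase} is bounded below by a constant. So by \eqref{eq:ab} this merge occurs with conditional probability at least
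\[
p^d/2\ge p_2:=2^{-j/10}.
\]

The three steps take at most $2b+n+n^2/500+1$ moves, so $P_j$ again lasts at most $n^2/8$ moves. The next lemma covers both ranges of $j$.

\begin{lemma}\label{lem:window}
Let $j\in\J$ and $E=2^{j/2}/j$, and suppose that $P_j$ is only started with at most $3n^2/8$ tiles. Given any history, the following event has probability at most $e^{-n^2}$: within the next $2^{j/2}n^2$ moves the player makes $E$ complete runs of $P_j$, and no $j$-sparse position occurs during these runs.
\end{lemma}

\begin{proof}
If $j\le(\log n)^{3/2}$, a successful run ends in a $j$-sparse position. By Lemma~\ref{lem:small} the probability is at most $\exp(-Eq_jn^2/2)$, and $Eq_j\ge2$ for large $J$.

Let $j>(\log n)^{3/2}$. For a level $\ell\le j/2$, give a tile of value $v$ the weight $\min(v/2^\ell,1)$. The total weight starts at no more than $n^2$, and each new tile adds at most $4/2^\ell$. No merge increases it, and a merge of level at least $\ell$ lowers it by one. So in $2^{j/2}n^2$ moves, however they are played,
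\begin{equation}\label{eq:rare}
\text{at most }5n^22^{j/2-\ell}\text{ merges have level at least }\ell .
\end{equation}

Say that a run \emph{advances} if it meets a $j$-sparse position or meets the requirements of Steps 1 and 2. Each run advances with conditional probability at least
\[
\tfrac12(Bn^2)^{-2b}e^{-5B}\ge p_1:=n^{-5b}.
\]
We have $2^{-K}\le p_1^2$, and hence $p_1\ge2^{-j/10}$. By \eqref{eq:rare}, the number of runs stopped by a merge of level at least $K$ is at most $5n^2jEp_1^2$. This is at most $p_1E/4$, since $j\le n^2$ and $p_1\le n^{-5}$. Again by \eqref{eq:rare}, at most $5n^2$ runs make a merge of level at least $j/2$.

So the event in the lemma leaves two possibilities. Either at most $p_1E/2$ runs advance, or at least $p_1E/4$ runs enter Step 3 and at most $5n^2$ of them make the intended merge. Since $p_1p_2E\ge2^{3j/10}/j\ge n^3$, the total probability of these is at most
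\[
e^{-p_1E/8}+e^{-p_1p_2E/32}\le e^{-n^2}.\qedhere
\]
\end{proof}

\section{The lower bound on the probability}

The full strategy is Algorithm~\ref{alg:main}, where $c=\min(\kappa,q_J/8)$. We call one pass through its loop a \emph{cycle}. A cycle starts with at most $n^2/8$ tiles. So a legal move exists, both procedures start with at most $3n^2/8$ tiles, and the cycle has fewer than $n^2$ moves.

\begin{algorithm}[ht]
\begin{algorithmic}
\For{$t\gets1,2,3,\dots$}
  \State Make any legal move
  \State $j\gets 2^sJ$, where $2^s$ is the largest power of two dividing $t$
  \State Run $P_j$ if $j\in\J$
  \State Run $P_J$
  \State If some tile has level at least $cn^2$, stop: the goal has been reached
  \State If there are more than $n^2/8$ tiles, give up
\EndFor
\end{algorithmic}
\caption{The strategy of Theorem~\ref{thm:main}}
\label{alg:main}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
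Call cycle $t$ \emph{bad} if it is played and one of the following holds:
\begin{itemize}
\item its final run of $P_J$ fails;
\item for some $j\in\J$ with $2^{j/2}\le t$, no $j$-sparse position occurs in the $2^{j/2}$ cycles ending with cycle $t$.
\end{itemize}
Each $j\in\J$ is selected once in every $2j/J\le j$ consecutive cycles, so those $2^{j/2}$ cycles contain at least $2^{j/2}/j$ runs of $P_j$. By Lemmas~\ref{lem:small} and~\ref{lem:window}, a given cycle is bad with probability at most
\[
e^{-q_Jn^2/2}+|\J|e^{-n^2}\le2e^{-4cn^2}.
\]

We claim that the player can give up only after a bad cycle. Consider the end of a cycle that is not bad, and suppose that all levels are below $cn^2$. At most $J^{-1/20}n^2$ tiles have level below $J$. Every other tile has its level in $[j,2j)$ for some $j\in\J$.

Fix such a $j$. A $j$-sparse position occurred at most $2^{j/2}n^2$ moves ago; if $t<2^{j/2}$, take the starting position. Each present tile was assembled from tiles of that position and tiles that appeared later, and different present tiles use disjoint sets. Among the present tiles with levels in $[j,2j)$, at most $\delta_jn^2$ use a tile of that position of level at least $j/2$. The others are made from the smaller tiles of that position and from new tiles. These have total value at most $2^{j/2}n^2+4\cdot2^{j/2}n^2$, so they form at most $5\cdot2^{-j/2}n^2$ tiles of level at least $j$. Summing over $j$ and using \eqref{eq:sum}, we find at most $n^2/16$ tiles on the field. This proves the claim.

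Every cycle raises the sum of the tiles by at least 2, and the sum is below $n^22^{cn^2}$ as long as the goal has not been reached. So at most $n^22^{cn^2}$ cycles are played. The probability that one of them is bad is at most $2n^22^{cn^2}e^{-4cn^2}\le e^{-cn^2}$. If none is bad, the player obtains a tile of level at least $cn^2$, and so has created the tile $2^{\lceil cn^2\rceil}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The lower bounds follow from Theorem~\ref{thm:main} with $B=10$. The upper bounds come from the well-known count of binary digits (see \cite{eppstein}). Before a tile $2^\ell$ with $\ell\ge4$ can appear, a new tile must be added to a position with sum $2^\ell-2$ or $2^\ell-4$. That position has at least $\ell-2$ tiles and an empty cell, so $\ell\le n^2+1$. Building a tile of level $\ell$ scores at most $\ell2^\ell$, so the score never exceeds $n^2(n^2+1)2^{n^2+1}$.
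\end{proof}

\section{Future work}

We have not tried to optimize $c$. Our strategy always keeps half of the field empty, and it would be interesting to know whether a different one reaches $2^{(1-o(1))n^2}$ with probability tending to one.

Guaranteed reachability on large fields is not settled by our method, because an unrestricted computer can prevent the tasks of Lemma~\ref{lem:phase} from being fulfilled. The values computed in \cite{slizkov} for small fields grow quickly with the area, but we do not know a proof that the largest guaranteed tile tends to infinity with $n$.

\appendix

\section{Proof of Lemma~\ref{lem:phase}}

By symmetry let the phase be horizontal. Let $X_s$ be the number of tasks that have received their tiles as prescribed in the first $s$ stages, so $X_0=M$. We show that for $0<\theta\le1$,
\begin{equation}\label{eq:stage}
\Ex\bigl[e^{-\theta X_s}\mid\text{the history before stage }s\bigr]\le e^{-p\theta X_{s-1}}.
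\end{equation}

During stage $s$ consider only the $X_{s-1}$ tasks that have gone as prescribed before it. Let $F$ count those that have received no tile in this stage. Let $G$ count those that have received the prescribed tile, just after a right swipe, and nothing else. A row of any task counted by $F$ or $G$ has an empty cell, and it has a tile at the wall from which the next swipe pulls away. So the next swipe is legal whenever $F+G>0$. Once $F=G=0$, we keep both equal to zero.

Put $\nu=\sigma/(Bn)$ and $\tau=4B/n$. Consider one move, and let $\chi=1$ if its swipe is to the right and $\chi=0$ otherwise. The new tile affects at most one task. By \eqref{eq:prob}, it transfers a task from $F$ to $G$ with probability at least $\chi\nu F$. It ruins a task counted by $F$ with probability at most $\tau F$, and one counted by $G$ with probability at most $\tau G$.

Let $F',G'$ be the counts after the move, and let $0\le\alpha\le\beta\le1$. Since $1-e^{-z}\ge z/2$ and $e^z-1\le2z$ on $[0,1]$,
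\begin{align*}
\Ex\bigl[e^{-\alpha F'-\beta G'}\mid\text{the past}\bigr]
&\le e^{-\alpha F-\beta G}\Bigl(1-\tfrac12\chi\nu(\beta-\alpha)F+2\tau\alpha F+2\tau\beta G\Bigr)\\
&\le e^{-\alpha^*F-\beta^*G},
\end{align*}
where
\[
\alpha^*=(1-2\tau)\alpha+\tfrac12\chi\nu(\beta-\alpha),\qquad \beta^*=(1-2\tau)\beta .
\]

Apply this backwards through the $2u$ moves of the stage, starting from $(\alpha,\beta)=(0,\theta)$. We have $(1-2\tau)^{2u}\ge1-16Bu/n\ge3/4$. So throughout, by induction, $3\theta/4\le\beta\le\theta$ and $0\le\alpha\le u\nu\theta/2\le\theta/4$. Each of the $u$ right swipes therefore adds at least $\nu\theta/4$ to $\alpha$, and the final value satisfies
\[
\alpha\ge\tfrac34\cdot u\nu\theta/4\ge p\theta .
\]
The stage begins with $F=X_{s-1}$ and $G=0$, and it ends with $G=X_s$. This proves \eqref{eq:stage}.

Using \eqref{eq:stage} with $\theta=1,p,p^2,\dots$ for $s=d,d-1,\dots,1$, we get $\Ex e^{-X_d}\le e^{-p^dM}$. Markov's inequality now gives $\Pr(X_d<p^dM/2)\le e^{-p^dM/2}$. For $M=1$ it gives $\Pr(X_d=0)\le e^{-p^d}\le1-p^d/2$. \hfill$\blacksquare$

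\end{document}
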